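# Which order of the controller gains decouples sRNA-regulated genes that share ribosomes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genes that share ribosomes disturb one another, and a small RNA (sRNA) feedback loop around each gene can attenuate the disturbance. Qian and Del Vecchio showed that an acyclic circuit of such genes, with admissible set points, recovers its nominal behavior under a nested limit: the gains are raised from downstream to upstream, and the RNA dynamics are then made fast. We ask which parts of this order of limits are needed. We use their mass-action model on a signed acyclic graph, with bounded, Lipschitz, monotone regulation functions. We determine exactly which ways of raising the gains decouple every circuit on the graph whose nominal demand fits in the ribosome pool. If the RNA time constant tends to zero, at any rate, the first gene of each path that ends in a repression must have an infinitely larger gain than the last gene. If it tends to a positive finite limit, all gains must separate from one another and decrease along every edge. Gains separated in this way act as a priority rule, which also determines the outputs in overload. Violating the conditions produces spurious equilibria or periodic orbits in circuits of arbitrarily small load. Such orbits exist even for two unconnected genes, with an amplitude that does not vanish as the gains grow.

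## I. Introduction

A genetic circuit is a network of genes connected by transcriptional regulation. Its genes also interact through the ribosomes that they share. One remedy is to equip each gene with an sRNA controller [2], a leaky relative of the antithetic integral controller [3], whose gain $1/\varepsilon_i$ can be raised experimentally. The aim is *network disturbance decoupling* (NDD): in the long run, the circuit should behave as if each gene had its own ribosomes.

Qian and Del Vecchio [1] obtained NDD for circuits without prescribed feedback loops by a monotone small-gain argument. Their guarantee has a nested form. Each $\varepsilon_i$ must lie below a threshold that depends on $\varepsilon_{i+1},\dots,\varepsilon_N$, and the RNA time constant $\nu$ must lie below a threshold that depends on all of them. Yet their simulations use equal gains. For an example with unconnected genes, they also point out that $\nu$ need not be small, citing local stability. It is thus unclear whether the nesting reflects the circuit or the proof.

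Related work leaves this question open. Static models and local stability of sRNA-regulated networks are studied in [4], [5], and steady state specifications under ribosome competition in [7]. Global stability of one antithetic loop around a first-order linear plant was proved recently in [6]. Agner and Rantzer [8] prove global stability for agents that share a limited capacity. Their controllers have a dominant proportional term and anti-windup, and their agents do not set each other's references.

Here we answer the question for the sRNA model of [1] on acyclic graphs.

1. If consecutive gains differ by a large enough constant factor, in an order compatible with the graph, the genes are served by priority. This holds for all initial conditions, uniformly over bounded $\nu$. It gives NDD up to the full capacity of the pool, with no timescale separation (Theorem 1).
2. We characterize the ways of sending $\varepsilon\to0$, with $\nu$ convergent, that give NDD for all feasible circuits on a given signed graph (Theorem 2). The answer depends on whether $\nu\to0$.

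Several ideas are borrowed. Separated diagonal gains are a classical way to stabilize a matrix [9]. A bad priority rule can destabilize a queueing network below capacity [10], and our use of limit trajectories is modeled on fluid limits of such networks [11]. The periodic orbits come from an energy balance of Melnikov type [12].

Section II gives a motivating example and Section III formulates the problem. Sections IV and V contain the two theorems. Section VI returns to the examples, and the longer proofs are in the Appendix.

## II. Motivating example

In the model of [1, Sec. VI], gene $i$ has mRNA, sRNA and protein concentrations $m_i,s_i,p_i\ge0$, with

$$
\begin{aligned}
\nu\dot m_i&=(G_i(p)-\lambda_im_is_i)/\varepsilon_i-\delta m_i,\\
\nu\dot s_i&=(\beta_ip_i-\lambda_im_is_i)/\varepsilon_i-\delta s_i,\\
\dot p_i&=\alpha_i\frac{d_i}{1+d_i+w_i}-\delta p_i .
\end{aligned}
$$

Here $d_i=m_i/\kappa_i$ is the ribosome demand of gene $i$, and $w_i=\sum_{j\ne i}d_j$. Measure time in units of $1/\delta$ and set

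$$
x_i=\frac{\delta p_i}{\alpha_i},\quad (u_i,v_i)=\frac{\varepsilon_i\delta^2}{\alpha_i\beta_i}(m_i,s_i),\quad g_i=\frac{\delta G_i}{\alpha_i\beta_i},\quad \ell_i=\frac{\lambda_i\alpha_i\beta_i}{\delta^3},\quad c_i=\frac{\alpha_i\beta_i}{\kappa_i\delta^2}.
$$

The model becomes

$$
\begin{aligned}
\nu\dot u_i&=g_i(x)-u_i-\ell_iu_iv_i/\varepsilon_i^2,\\
\nu\dot v_i&=x_i-v_i-\ell_iu_iv_i/\varepsilon_i^2,\\
\dot x_i&=\phi_i-x_i,\qquad \phi_i=\frac{d_i}{1+\sum_jd_j},\qquad d_i=\frac{c_iu_i}{\varepsilon_i}.
\end{aligned}\tag{1}
$$

Thus $\phi_i$ is the share of the pool held by gene $i$. The controller state $z=u-v$ satisfies

$$\nu\dot z=g(x)-x-z.\tag{2}$$

Now let gene 1 repress gene 2, with $c_1=c_2$ and $\varepsilon_1=\varepsilon_2$. Take $g_1\equiv1/4$ and any decreasing $g_2(x_1)$ with $g_2(1/4)=1/4$ and $g_2(1/8)\ge6$. The intended outputs $(1/4,1/4)$ use half of the pool and lie in the admissible set of [1]. On the set

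$$x_1\le1/8,\qquad u_1\le1/2,\qquad x_2\le1,\qquad z_2\ge4,$$

we have $\phi_1<u_1/u_2\le1/8$, $\nu\dot u_1\le1/4-u_1$ and $\nu\dot z_2\ge5-z_2$. The set is therefore forward invariant, and it has nonempty interior. Gene 2 starves its own repressor, and no choice of $\nu$ or of the common gain releases it. Some ordering of the gains is needed.

## III. Problem formulation

**Notation.** We write $|\cdot|$ for the vector $\infty$-norm and $z^+=\max\{z,0\}$.

Let $\Gamma$ be a directed graph on $N$ genes whose edges are activations $j\to i$ or repressions $j\dashv i$.

**Assumption 1** (Prescribed interactions). The graph $\Gamma$ is acyclic. Each $g_i:\mathbb R_{\ge0}^N\to[0,M]$ is Lipschitz, for some $M\ge1$. It is nondecreasing in $x_j$ if $j\to i$, nonincreasing in $x_j$ if $j\dashv i$, and independent of $x_j$ otherwise. Constant functions, including zero, are allowed. ▽

A *circuit on* $\Gamma$ is a choice of such $g$ and of constants $c_i,\ell_i>0$. By acyclicity, $\theta=g(\theta)$ has a unique solution, the vector of *nominal levels*. The *load* is $\Theta=\sum_i\theta_i$, and the circuit is *feasible* if $\Theta\le1$.

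The *nominal network* is (1) with $\phi_i=d_i/(1+d_i)$. Denote its output by $x^0$ and put

$$\mathcal E(\varepsilon,\nu)=\sup\ \limsup_{t\to\infty}|x(t)-x^0(t)|,$$

where the supremum is over common nonnegative initial conditions. Up to the fixed scaling of the outputs, $\mathcal E\le\mu$ is the $\mu$-NDD property of [1].

**Definition 1.** A *schedule* is a sequence of positive parameters $(\varepsilon^n,\nu^n)$ such that $\varepsilon^n\to0$, $\nu^n\to\nu_\infty\in[0,\infty)$, and every ratio $\varepsilon_i^n/\varepsilon_j^n$ converges in $[0,\infty]$. Gene $i$ *outranks* gene $j$, written $i\succ j$, if this ratio tends to $0$. Distinct genes are *tied* if neither outranks the other. The schedule *decouples* $\Gamma$ if $\mathcal E(\varepsilon^n,\nu^n)\to0$ for every feasible circuit on $\Gamma$. ▽

Every sequence with $\varepsilon^n\to0$ and bounded $\nu^n$ has a subsequence that is a schedule, so little is lost by requiring convergence.

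**Problem Statement.** Given $\Gamma$, determine all schedules that decouple it. ▽

## IV. Network disturbance decoupling with separated gains

### A. Technical background: limit trajectories

The box $K=\{0\le x_i\le1,\ 0\le u_i,v_i\le M\}$ is forward invariant and attracts all solutions, for both networks.

**Lemma 1.** Fix a circuit and a schedule. For each $n$ take a solution of (1) that lies in $K$ for all $t\in\mathbb R$. Along a subsequence, $(x,z)$ converges locally uniformly and $\phi$ converges weak-\*. The limits $x,z$ are bounded and Lipschitz, and almost everywhere

$$\dot x=\phi-x,\qquad \nu_\infty\dot z=g(x)-x-z,\qquad \phi\ge0,\qquad \textstyle\sum_i\phi_i\le1 .$$

Moreover, for almost every $t$:

- **(L1)** If $z_i<0$, then $\phi_i=0$.
- **(L2)** If $z_i>0$, then $\sum_j\phi_j=1$, and $\phi_j=0$ whenever $i\succ j$.
- **(L3)** If $z_i,z_j>0$ and $c_j\varepsilon_i^n/(c_i\varepsilon_j^n)\to\chi<\infty$, then $z_i\phi_j=\chi z_j\phi_i$.

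If $\nu_\infty>0$, the same holds for solutions in $K$ on a compact time interval. For the nominal network, the same equations and (L1) hold with $0\le\phi_i\le1$ in place of the bound on the sum, and $\phi_i=1$ where $z_i>0$. ▽

The proof is in Appendix A. We call these limits *limit trajectories*.

**Lemma 2.** If every limit trajectory on $\mathbb R$ has $x\equiv\bar x$, then $\sup\limsup_{t\to\infty}|x(t)-\bar x|\to0$ along the schedule, the supremum being over all initial conditions. ▽

*Proof.* Otherwise there is $\mu>0$ such that, for infinitely many $n$, some solution has an $\omega$-limit point with $|x-\bar x|\ge\mu$. The solution through that point lies in $K$ for all $t\in\mathbb R$. Lemma 1 gives a limit trajectory with $|x(0)-\bar x|\ge\mu$. ∎

The next lemma treats one gene with a constant reference $r$ and a constant budget $A$.

**Lemma 3.** Let $\nu,r,A\ge0$. Let $x,z$ be bounded scalar Lipschitz functions on $\mathbb R$ such that, almost everywhere,

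$$\dot x=\phi-x,\qquad \nu\dot z=r-x-z,\qquad 0\le\phi\le A,$$

with $\phi=0$ where $z<0$ and $\phi=A$ where $z>0$. Then $x\equiv\min\{r,A\}$. ▽

*Proof.* Put $\bar x=\min\{r,A\}$, $\bar z=r-\bar x$ and $U(z)=Az^+-\bar xz$. Then $U\ge0$ and $U(\bar z)=0$. Since $\dot z=0$ almost everywhere on $\{z=0\}$, we have $\frac{d}{dt}U(z)=(\phi-\bar x)\dot z$. Hence $V=\frac12(x-\bar x)^2+\nu U(z)$ satisfies

$$\dot V=-(x-\bar x)^2-(\phi-\bar x)(z-\bar z).$$

The last product is nonnegative. It equals $U(z)$ if $\bar z=0$. If $\bar z>0$, then $\bar x=A$, so the product vanishes for $z>0$ and has two nonpositive factors for $z\le0$.

Since $V$ is bounded, $x-\bar x$ is square integrable. Being Lipschitz, it tends to zero as $t\to-\infty$. Boundedness of $z$ gives $z(t)=\int_0^\infty e^{-s}(r-x(t-\nu s))\,ds$, so $z\to\bar z$ as $t\to-\infty$. Thus $V$ is nonnegative, nonincreasing, and tends to zero at $-\infty$. It vanishes identically. ∎

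Apply Lemma 3 with $A=1$ to the genes of the nominal network, in topological order. If all $\theta_i\le1$, Lemma 2 gives, along every schedule,

$$\sup\limsup_{t\to\infty}|x^0(t)-\theta|\to0.\tag{3}$$

### B. Allocation by priority

**Theorem 1.** Let Assumption 1 hold, and number the genes so that every edge leads to a larger index. Define recursively

$$\bar x_i=\min\Big\{g_i(\bar x),\ 1-\sum_{j<i}\bar x_j\Big\}.\tag{4}$$

For all $\mu,\bar\nu>0$ there is $\rho>0$ such that, whenever

$$0<\nu\le\bar\nu,\qquad \varepsilon_N\le\rho,\qquad \varepsilon_i\le\rho\,\varepsilon_{i+1}\quad(i<N),$$

every solution of (1) satisfies $\limsup_{t\to\infty}|x(t)-\bar x|\le\mu$. If the circuit is feasible, then $\bar x=\theta$, and $\rho$ can be chosen so that also $\mathcal E\le\mu$. ▽

*Proof.* A sequence of counterexamples with $\rho\to0$ would contain a schedule with $1\succ2\succ\dots\succ N$. By Lemma 2, it suffices to show that every limit trajectory of such a schedule has $x\equiv\bar x$.

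Suppose $x_j\equiv\bar x_j$ for all $j<i$. Then $g_i(x)\equiv g_i(\bar x)$, and $\phi_j=\dot x_j+x_j=\bar x_j$ for $j<i$. Put $A=1-\sum_{j<i}\bar x_j$. We have $0\le\phi_i\le A$. By (L1), $\phi_i=0$ where $z_i<0$, and by (L2), $\phi_i=A$ where $z_i>0$. Lemma 3 gives $x_i\equiv\bar x_i$.

If $\Theta\le1$, induction in (4) gives $\bar x=\theta$, and the last claim follows from (3). ∎

**Remark 1.** Feasibility is the sharp condition. Every solution has $\limsup_t\sum_ix_i\le1$. If all $\theta_i\le1$ and $\Theta>1$, then (3) gives $\liminf_n\mathcal E\ge(\Theta-1)/N$ along every schedule.

The condition of [1, Prop. 1] reads $\sum_{j\ne i}\theta_j/(1-\theta_j)<1$ for all $i$. It implies $\Theta<1$, as one sees by taking $i$ with the smallest $\theta_i$. For two genes it requires $\theta_1,\theta_2<1/2$, whereas Theorem 1 allows $\theta_1+\theta_2\le1$. ▽

## V. Necessary and sufficient conditions on the gains

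### A. The decoupling schedules

**Theorem 2.** Let $\Gamma$ be a signed acyclic graph, with circuits as in Assumption 1, and consider a schedule.

**(a)** If $\nu_\infty=0$, the schedule decouples $\Gamma$ if and only if $k\succ j$ whenever there is a directed path from $k$ to $j$ whose last edge is a repression.

**(b)** If $\nu_\infty>0$, the schedule decouples $\Gamma$ if and only if no two genes are tied and $k\succ j$ for every edge from $k$ to $j$.

If the relevant condition fails, there are circuits on $\Gamma$ of arbitrarily small load with $\liminf_n\mathcal E(\varepsilon^n,\nu^n)>0$. ▽

Part (a) imposes no relation between $\nu^n$ and $\varepsilon^n$. Part (b) constrains even pairs of genes that no path connects.

*Proof of sufficiency.* In (b), the relation $\succ$ is a total order compatible with the edges, so Theorem 1 applies.

In (a), number the genes topologically and take a limit trajectory on $\mathbb R$. It satisfies $z=g(x)-x$. We use twice that a bounded Lipschitz function $f\ge0$ on $\mathbb R$, with $\dot f\le-f$ almost everywhere on $\{f>0\}$, is zero.

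We first prove $x_j\le\theta_j$ by induction on $j$. Consider a time at which $x_j>\theta_j$ and (L1), (L2) hold. We claim that $\phi_j=0$.

If $g_j(x)\le\theta_j$, this follows from (L1). Otherwise, since no regulator of $j$ exceeds its nominal level, some repressor $i$ of $j$ has $x_i<\theta_i$. Among $i$ and its ancestors, let $k$ be the first with $x_k<\theta_k$. The regulators of $k$ are all at their nominal levels, so $z_k=\theta_k-x_k>0$. There is a path from $k$ to $j$ ending in a repression. Hence $k\succ j$, and (L2) gives $\phi_j=0$.

Thus $f=(x_j-\theta_j)^+$ satisfies $\dot f=-x_j\le-f$ where it is positive, and so it vanishes.

Now put $f=\sum_i(\theta_i-x_i)\ge0$. Where $f>0$, the first gene below its nominal level has $z_k>0$. By (L2),

$$\dot f=-1+\textstyle\sum_ix_i=-(1-\Theta)-f\le-f.$$

Hence $x\equiv\theta$. Lemma 2 and (3) complete the proof. ∎

### B. Two obstructions

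The first obstruction extends the example of Section II and does not depend on $\nu$.

**Proposition 1** (Spurious equilibrium). Suppose a path from $k$ to $j$ ends in a repression and $k\not\succ j$. Then there are circuits on $\Gamma$ of arbitrarily small load for which, for all large $n$, system (1) has an equilibrium at distance at least $h$ from $\theta$ in the $x$ coordinates, with $h>0$ independent of $n$. ▽

*Proof.* Cut the path after each repression. Since $\succ$ is transitive, one of the pieces also violates the ordering. We may therefore assume that the path is $k=i_0\to\dots\to i_m\dashv j$, with $m\ge0$, and that $\varepsilon_j^n/\varepsilon_k^n\le C$.

Take a small $a>0$, all $c_i=\ell_i=1$, and

$$g_k=a,\qquad g_{i_l}=\min\{x_{i_{l-1}},1\},\qquad g_j=a+(C+2)\min\{1,(4-4x_{i_m}/a)^+\}.$$

Set all other $g_i$ to zero. The genes on the path have nominal level $a$, so the load is at most $Na$.

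Treat $D=1+\sum_id_i\ge1$ as a parameter. At an equilibrium, $u_i=\varepsilon_iDx_i$ and $v_i=x_i/(1+u_i/\varepsilon_i^2)$. The remaining equation for gene $i$ is

$$g_i(x)=\varepsilon_iDx_i+\frac{Dx_i^2}{\varepsilon_i+Dx_i}.$$

The right side increases strictly from $0$ to $\infty$ with $x_i$. Solving in topological order gives continuous functions $x_i(D)$. The fraction lies between $x_i-\varepsilon_i$ and $x_i$, so

$$\frac{g_i(x)}{1+\varepsilon_iD}\le x_i(D)\le\frac{g_i(x)+\varepsilon_i}{1+\varepsilon_iD}.$$

For $D\ge D_0=1/\varepsilon_k$ we get $x_k\le(a+\varepsilon_k)/2$ and $x_{i_l}\le x_{i_{l-1}}+\varepsilon_{i_l}$. For large $n$, all of $x_{i_0},\dots,x_{i_m}$ are thus at most $3a/4$. It follows that $x_j(D_0)\ge(C+2)/(1+C)>1$.

The function $1/D+\sum_ix_i(D)$ exceeds $1$ at $D_0$ and tends to $0$ as $D\to\infty$. It therefore equals $1$ at some $D>D_0$. There $1+\sum_id_i=D$, so we have an equilibrium of (1), and it has $x_k\le3a/4$. ∎

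The second obstruction is dynamic.

**Proposition 2** (Persistent oscillation). Let $N=2$ and $\nu_\infty>0$. Suppose that either

- **(T)** the genes are tied, or
- **(I)** $1\succ2$ and $\Gamma$ contains the activation $2\to1$.

Then there are circuits of arbitrarily small load for which, for all large $n$, system (1) has a nonconstant periodic solution with $\max_t|x_2(t)-\theta_2|\ge h$, where $h>0$ is independent of $n$. In case (T), both $g_1$ and $g_2$ are constant. ▽

The proof is in Appendix B. At high gain, each gene is a damped relay oscillator, and the gene of higher rank periodically shuts the other out. We find a resonant motion in which the weak influence of gene 2 on gene 1 does positive net work. This work balances the damping at an amplitude that does not shrink with $\varepsilon$.

*Proof of necessity in Theorem 2.* Proposition 1 and (3) settle (a). If the condition in (b) fails, then two genes are tied, or some edge points to a gene of higher rank. A repression of the latter kind is covered by Proposition 1.

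In the remaining cases, apply Proposition 2 to the two genes concerned and set $g_i=0$ for all others. The set on which the other genes have $u_i=v_i=x_i=0$ is invariant. The periodic solutions therefore solve the full system, and (3) gives $\liminf_n\mathcal E>0$. ∎

## VI. Motivating example revisited

*Repression.* For the circuit of Section II, Theorem 1 removes the trap. It suffices that $\varepsilon_2$ and $\varepsilon_1/\varepsilon_2$ be small, and $\nu$ need not be small. The phrase "sufficiently small" in [1, Prop. 1] must thus be read in the nested sense of [1, Thm. 2].

*Activation cascades.* The cascade simulated in [1, Fig. 4] has equal gains, which the nested guarantee does not cover. It has no repression, so Theorem 2(a) gives NDD as $\varepsilon,\nu\to0$ at any relative rates, provided $\Theta\le1$. The parameters of panel (b) have $\Theta\le5/14$.

Those of panel (c) have $\Theta\approx1.14$, so NDD is impossible by Remark 1. With separated gains, (4) shows that the first four genes would still reach their nominal levels. The fifth would settle near 30 nM instead of 50 nM.

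*Unconnected genes.* With equal $\varepsilon_i$ and fixed $\nu$, Proposition 2(T) shows that NDD can fail for two genes that differ only in set point and ribosome affinity. This does not decide the symmetric three-gene example of [1, Sec. VI-C]. It does show that the conclusion drawn there, that $\nu$ is irrelevant, does not extend to unconnected genes in general. Either letting $\nu\to0$ or separating the gains restores NDD.

## VII. Discussion and future work

For acyclic sRNA-regulated circuits, the two separations used in [1] can largely replace one another. Separated gains make fast RNA dynamics unnecessary. Fast RNA dynamics make separated gains unnecessary, except along paths that end in a repression.

These results concern model (1) and do not extend the abstract monotone framework of [1]. Necessity is a worst-case statement over the circuits on a graph, and a particular circuit may tolerate other schedules. The periodic orbits of Proposition 2 are small, and we do not claim that they attract nearby solutions. They rule out NDD because that property concerns all initial conditions. It remains open whether tied, unconnected genes can fail on an open set of initial conditions. An explicit value of $\rho$ in Theorem 1 would also be useful for design.

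## VIII. Appendix

### A. Proof of Lemma 1

In $K$ we have $|\dot x|\le1$. For a bounded solution on $\mathbb R$, equation (2) gives

$$z(t)=\int_0^\infty e^{-s}\,(g(x)-x)(t-\nu s)\,ds.$$

Hence $z$ has a Lipschitz constant independent of $n$. On a compact interval with $\nu_\infty>0$, this follows directly from (2). The Arzelà–Ascoli theorem and weak-\* compactness give a convergent subsequence, and the equations pass to the limit in integrated form.

Suppose the limit satisfies $z_i\le-2h<0$ on $[t_0,t_1]$. For large $n$ we have $v_i\ge h$ there, so $\nu\dot u_i\le M-\ell_ihu_i/\varepsilon_i^2$ and

$$u_i(t)\le\frac{M\varepsilon_i^2}{\ell_ih}+M\exp\Big(-\frac{\ell_ih(t-t_0)}{\nu\varepsilon_i^2}\Big).$$

Since $\nu^n$ is bounded, $d_i=c_iu_i/\varepsilon_i\to0$ on $(t_0,t_1]$. This proves (L1).

If instead $z_i\ge2h$, the same estimate with $u_i$ and $v_i$ exchanged gives $v_i\to0$. Hence $\varepsilon_id_i\to c_iz_i>0$ on $(t_0,t_1]$. In particular $d_i\to\infty$, while $d_j\le c_jM/\varepsilon_j=o(d_i)$ whenever $i\succ j$. This proves (L2) and the corresponding statement for the nominal network. If also $z_j>0$, then $\phi_j/\phi_i=d_j/d_i\to\chi z_j/z_i$ pointwise, which gives (L3). ∎

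### B. Proof of Proposition 2

We use the Poincaré–Miranda theorem [13]. It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component is nonpositive on one face normal to the $i$th axis and nonnegative on the other.

**Step 1: Rescaling.** Take $\ell_i=1$ and

$$g_1=a+\eta(\min\{x_2,1\}-b),\qquad g_2=b,\qquad \chi=\lim_n\frac{c_2\varepsilon_1^n}{c_1\varepsilon_2^n},$$

so that $\theta=(a,b)$. For a constant $\Lambda>0$ and a small $\sigma>0$, both chosen below, we set:

- in case (T), $\eta=0$ and $\chi=\Lambda\sigma$, by the choice of $c_2/c_1$;
- in case (I), $\eta=\Lambda\sigma$ and $c_1=c_2=1$, so that $\chi=0$.

Put $\tau=t/\sigma$, let primes denote $d/d\tau$, and define

$$q_i=\nu z_i/\sigma^2,\qquad\text{so that}\qquad q_i'=(g_i(x)-x_i-z_i)/\sigma.\tag{5}$$

With $\gamma=1+1/\nu_\infty$, limit trajectories satisfy

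$$
\begin{aligned}
q_1''&=a-\phi_1+\eta(\phi_2-b)-\sigma\gamma q_1'-\sigma^2q_1/\nu_\infty,\\
q_2''&=b-\phi_2-\sigma\gamma q_2'-\sigma^2q_2/\nu_\infty .
\end{aligned}\tag{6}
$$

By (L1)–(L3), almost everywhere on $\{q_1q_2\ne0\}$,

$$
\phi=\begin{cases}(0,0),&q_1,q_2<0,\\(1,0),&q_2<0<q_1,\\(0,1),&q_1<0<q_2,\\(q_1,\chi q_2)/(q_1+\chi q_2),&q_1,q_2>0.\end{cases}\tag{7}
$$

Call $q$ a *$\sigma$-solution* if $q'$ is Lipschitz and (6), (7) hold almost everywhere for some measurable $\phi_i\in[0,1]$. We allow $\sigma=0$, in which case $\eta=\chi=0$ and

$$q_1''=a-\mathbf 1_{\{q_1>0\}},\qquad q_2''=b-\mathbf 1_{\{q_1<0<q_2\}}\qquad\text{where }q_1q_2\ne0.$$

**Step 2: A periodic 0-solution.** Fix an integer $P\ge3$. Let $a$ be small, $\bar a=1-a$ and $b=3\bar a/(2P)$. The load $a+b$ can be made as small as we wish. Let $q_1^*$ be the 1-periodic function with

$$q_1^*=\tfrac{\bar a}2\tau(a-\tau)\ \text{ on }[0,a],\qquad q_1^*=-\tfrac a2(\tau-a)(1-\tau)\ \text{ on }[a,1].$$

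Put $J=(-\bar a/2,0)\cup(a,1)$. On $[-\bar a/2,P-\bar a/2]$, define $q_2^*$ by

$$(q_2^*)''=b-\mathbf 1_J,\qquad q_2^*(-\bar a/2)=0,\qquad (q_2^*)'(-\bar a/2)=\upsilon:=\tfrac b2\big(P-\tfrac32+\tfrac a6\big).$$

The set $J$ has length $bP$ and centroid $(3+5a)/12$. Integrating twice gives

$$q_2^*=\tfrac b2\,(\tau-1-a/3)(\tau-P+\bar a/2)\qquad\text{on }[1,P-\bar a/2].$$

So $q_2^*$ extends to a $P$-periodic $C^1$ function.

As $a\to0$, both $q_2^*$ and $(q_2^*)'$ tend uniformly on $[0,a]$ to the positive constant $\frac14(1-\frac3{2P})$. Also $q_2^*(1)>0$, and $q_2^*$ is concave on each component of $J$. For small $a$, it follows that $q_2^*$ is positive exactly on $(-\bar a/2,1+a/3)$, modulo $P$. Hence $\{q_1^*<0<q_2^*\}=J$ modulo $P$, and $q^*$ is a 0-solution. Its components have simple zeros and no common zero.

**Step 3: The work over a period is positive.** For a 0-solution on an interval, let $O=\{q_1>0,\ q_2>0\}$ and define

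$$W=\int_Oq_2'\Big(1+\log\frac{q_2}{q_1}\Big)d\tau\quad\text{in case (T)},\qquad W=\int(\phi_2-b)\,q_1'\,d\tau\quad\text{in case (I)}.$$

Let $W^*$ be its value over a period of $q^*$. In case (I),

$$W^*=\int_J(q_1^*)'\,d\tau=-q_1^*(-\bar a/2)=a\bar a^2/8>0.$$

In case (T), $O=(0,a)\cup(1,1+a/3)$. Multiplying the equation for $q_2^*$ by $(q_2^*)'$ and integrating over a period gives $\int_J(q_2^*)'=0$. That is,

$$q_2^*(a)-q_2^*(0)=q_2^*(1)=:h_0,$$

and $h_0/a$ has a positive limit as $a\to0$. In the next two estimates, $C$ is independent of $a$.

- On $(0,a)$ we have $(q_2^*)'>0$ and $q_2^*/q_1^*\ge1/(Ca^2)$. This interval contributes at least $2h_0\log(1/a)-Ca$.
- On $(1,1+a/3)$ we have $-C\le(q_2^*)'<0$, $q_2^*\le h_0$ and $q_1^*\ge a\bar a(\tau-1)/3$. Hence $q_2^*/q_1^*\le C/(\tau-1)$, and this interval contributes at least $-h_0\log(1/a)-Ca$.

Thus $W^*\ge h_0\log(1/a)-2Ca>0$ for small $a$. Fix such an $a$, and set

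$$\Lambda=\frac\gamma{W^*}\int_0^P\big((q_1^*)'\big)^2d\tau .$$

**Step 4: The return conditions.** Move the origin of time to $\tau=2-\bar a/2$, where $(q_1^*)'=0$ and $q_1^*,q_2^*<0$. We work on $[0,T_1]$, with $T_1>P$ so close to $P$ that $q_1^*,q_2^*<0$ on $[P,T_1]$. Consider initial data with $q_1'(0)=0$ and a return time $T$, collected in

$$\xi=(q_1(0),q_2(0),q_2'(0),T).$$

Let $\xi^*$ correspond to $q^*$ and $T=P$.

For $\xi$ in a small compact neighborhood $\mathcal U$ of $\xi^*$, concatenating parabolas gives a 0-solution with the same succession of simple zeros as $q^*$. By the implicit function theorem, the switching times are smooth in $\xi$.

This is the only 0-solution with these data. Indeed, suppose another agrees with it up to some time. At that time each component is nonzero or has nonzero derivative. Both solutions then have the same signs, and hence the same accelerations, for a further interval.

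Define the energies

$$E_i=\tfrac12(q_i')^2+q_i^+-\theta_iq_i,\qquad H=E_1+\chi\log(1/\chi)\,E_2,$$

with $H=E_1$ if $\chi=0$. For $\sigma>0$, put

$$R=\big(q_1'(T),\ q_2(T)-q_2(0),\ q_2'(T)-q_2'(0)\big),\qquad Q=\frac{H(T)-H(0)}\sigma .$$

If $R=0$, $Q=0$ and $q_1(T)<0$, then $(q,q')$ returns to its initial value. Indeed, $E_2$ returns, hence so does $E_1$, and $E_1=-aq_1$ at both ends.

Let $R_0(\xi)$ be the value of $R$ on the 0-solution, and let

$$Q_0(\xi)=\Lambda W-\gamma\int_0^T(q_1')^2d\tau,$$

also evaluated on the 0-solution over $[0,T]$.

**Claim.** The function $Q_0$ is continuous. As $\sigma\to0$, we have $(R,Q)-(R_0,Q_0)\to0$ uniformly over all $\sigma$-solutions with data in $\mathcal U$.

*Proof.* Take $\sigma\to0$ and convergent data. By (6), the functions $q,q',q''$ are uniformly bounded. Every $C^1$ limit point is a 0-solution, so the solutions converge in $C^1$ to the unique one. This proves the statement about $R$. It also shows that the solutions eventually have the same succession of simple zeros, that these zeros converge, and that $\phi$ converges almost everywhere.

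By (6) and (7),

$$
\begin{aligned}
E_1'&=q_1'\phi_2\mathbf 1_O+\eta(\phi_2-b)q_1'-\sigma\gamma(q_1')^2+\mathcal O(\sigma^2),\\
E_2'&=q_2'(1-\phi_2)\mathbf 1_O+\mathcal O(\sigma).
\end{aligned}
$$

In case (I), $\phi_2=0$ on $O$, and the claim follows.

In case (T), consider a component $I$ of $O$, and put $Z=q_1+\chi q_2$. On $I$,

$$q_1'\phi_2=\chi q_2(\log Z)'-\chi q_2'\phi_2.$$

At each endpoint of $I$ exactly one of $q_1,q_2$ vanishes, so $q_2\log Z=q_2\log(\chi q_2)$ there, with $0\log0=0$. Integration by parts gives

$$
\begin{aligned}
\frac1\chi\int_I\Big(q_1'\phi_2+\chi\log\tfrac1\chi\;q_2'(1-\phi_2)\Big)
={}&\big[q_2\log q_2\big]_{\partial I}-\int_Iq_2'\log Z\\
&-\Big(1+\log\tfrac1\chi\Big)\int_Iq_2'\phi_2 .
\end{aligned}
$$

On $I$, the function $q_1$ is at least a fixed positive multiple of the distance to its nearest zero. Therefore $\int_I\phi_2=\mathcal O(\chi\log(1/\chi))$, and the functions $\log Z$ are uniformly integrable. The right side converges to

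$$[q_2\log q_2]_{\partial I}-\int_Iq_2'\log q_1,$$

which is the contribution of $I$ to $W$. The same uniform integrability shows that $Q_0$ is continuous. Finally, $\chi=\Lambda\sigma$, and the remainder in $E_2'$ contributes only $\mathcal O(\sigma^2\log(1/\sigma))$ to $H(T)-H(0)$. ∎

**Step 5: Sign conditions on a box.** Put $L(\xi)=(q_1(0)/q_1^*(0))^{1/2}$. We show that $(R_0,L)$ are local coordinates at $\xi^*$.

For 0-solutions, $q_1'(T)$ depends only on $q_1(0)$ and $T$, and its derivative in $T$ is $a\ne0$. It therefore suffices to prove $\det(\mathcal M-\mathrm{Id})\ne0$, where $\mathcal M$ is the derivative of $(q_2(P),q_2'(P))$ with respect to $(q_2(0),q_2'(0))$.

The downward zero of $q_2^*$ occurs while $q_1^*>0$ and causes no switch. A variation $y$ of $q_2^*$ thus satisfies $y''=0$, except that $y'$ jumps by $-y/\upsilon$ at the single upward zero. Hence $\mathcal M$ is conjugate to

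$$\begin{pmatrix}1&0\\-1/\upsilon&1\end{pmatrix}\begin{pmatrix}1&P\\0&1\end{pmatrix},$$

and $\det(\mathcal M-\mathrm{Id})=P/\upsilon\ne0$.

The functions $L^2q^*(\tau/L)$ are 0-solutions of period $LP$. Their data therefore make up the curve $R_0=0$ near $\xi^*$. Along this curve $W$ scales as $L^2$ and $\int(q_1')^2$ as $L^3$, so

$$Q_0=\Lambda W^*(L^2-L^3).$$

Choose a small $r_1>0$ and then a much smaller $r_2>0$. On the box

$$\mathcal B=\{|L-1|\le r_1,\ |R_0|\le r_2\}\subset\mathcal U,$$

each of the four components of $(R_0,Q_0)$ has strictly opposite signs on its pair of faces.

By the Claim and its proof, we can now fix $\sigma$ so small that, for all $\sigma$-solutions with data in $\mathcal B$:

- $(R,Q)$ satisfies the same sign conditions, with a uniform margin;
- $q_1(T)$ is negative and bounded away from zero;
- $q_2$ has an upward zero in $(0,T)$ with slope at least $\upsilon/2$.

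For the last item we take $\mathcal U$ small enough at the outset. We also require $\sigma$ to be small enough that $0\le g_1\le1$ and that the initial states below lie in $K$ for large $n$, with $M=2$. This fixes the circuit.

**Step 6: Back to the network.** For $(\xi,\omega)\in\mathcal B\times[0,1]^2$, determine $x(0)$ and $z(0)<0$ from (5) with $\nu=\nu^n$. Set $u(0)=\omega$ and $v(0)=\omega-z(0)$. Solve (1) with parameters $(\varepsilon^n,\nu^n)$, and compute $q$, $R$ and $Q$ from this solution.

By Lemma 1, every sequence of such solutions with $n\to\infty$ has a subsequence along which $q$ converges in $C^1$ to a $\sigma$-solution with data in $\mathcal B$. For large $n$, the three properties above therefore hold for all $(\xi,\omega)$, with half the margins and with $\upsilon/4$ in place of $\upsilon/2$.

Since $g_i\le1$, we have $u(t)\in[0,1]^2$. Thus $\omega_i-u_i(\sigma T)$ is nonpositive at $\omega_i=0$ and nonnegative at $\omega_i=1$. By the Poincaré–Miranda theorem, the continuous map

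$$(\xi,\omega)\mapsto\big(R,\ Q,\ \omega-u(\sigma T)\big)$$

has a zero. At that zero, $(q,q',u)$ returns to its initial value by Step 4. These variables determine $(x,u,v)$, so the solution is periodic.

It is nonconstant because $q_2$ changes sign. At the upward zero of $q_2$, equation (5) gives $|x_2-b|=\sigma q_2'\ge\sigma\upsilon/4$, a bound independent of $n$. ∎
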